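# Cross-Validated Quantile Granger Causality Networks: A Threshold at Fold Size (log n)²

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile Granger causality (QGC) networks link financial firms through Lasso penalized quantile regressions on lagged returns. Their asymptotic theory assumes a penalty of order $o(n^{-1/2})$, while in practice the penalty is cross-validated. We ask whether cross-validation delivers such a penalty, and which network it selects. For a vector autoregression of fixed dimension, the answer changes when the number $m$ of observations per fold crosses $(\log n)^2$. Below this threshold, and in particular for leave-one-out, the selected penalty is $o_{\mathbb P}(n^{-1/2})$. The estimated network is then the complete graph with probability tending to one, at every quantile level and even for independent firms. Above the threshold, with a growing number of folds, the set of edges entering a firm has the same limit law as under mean-based Granger causality, which has no such threshold. The familiar equivalence between leave-one-out cross-validation and Akaike-type criteria therefore fails for the quantile Lasso, and larger folds restore it.

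## 1 Introduction

The density of an estimated financial network is widely read as an indicator of systemic risk [2]. When the network comes from a penalized regression, its density is set by a tuning parameter. It is therefore important to know how much connectivity the tuning rule creates by itself.

Karpman, Lahiry, Mukherjee and Basu [8] build tail-specific networks from Lasso penalized quantile regressions. With $p$ firms and $n\to\infty$, they prove asymptotic normality for deterministic penalties $\lambda_n=o(n^{-1/2})$. Their procedure chooses the penalty by cross-validation, and they compare its false edges with those of mean-based Granger causality (GC). We ask whether the cross-validated penalty meets the hypothesis of their theorem, and whether cross-validation treats QGC and GC alike.

For smooth losses, leave-one-out cross-validation is asymptotically equivalent to Akaike's criterion [16]. Adusumilli, Kasy and Wilson [1] relate leave-one-out tuning of penalized estimators to Stein's unbiased risk estimate (SURE), which for the Lasso charges for each selected variable [19]. Risk guarantees for the cross-validated least squares Lasso appear in [3, 6].

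Less is known for the check loss. Delete-one methods have long been known to misbehave for the median [17, 15]. Overfitting by check-loss validation and by approximate leave-one-out criteria has been reported in [7, 14], and exact leave-one-out scores are computed in [18]. Pintelas [12] studies the variance of cross-validation for high-dimensional quantile regression, with any penalty fixed in advance. We know of no earlier result that identifies the model selected by the quantile Lasso when there are many folds.

Our starting point is an elementary identity. For a sample quantile, with $(n-1)\tau$ not an integer and $r=\lceil (n-1)\tau\rceil$, the leave-one-out check loss equals
$$
\sum_t\rho_\tau(y_t-y_{(r)})+(1-\tau)\,r\,(y_{(r+1)}-y_{(r)}).
$$
The charge for overfitting is thus a single random spacing. A Lasso path passes many residuals, and cross-validation can search it for a point where the charge is accidentally close to zero. Heuristically, deleting $m$ observations moves the fit across about $\sqrt m$ residuals. A tight cluster of that size has probability about $e^{-C\sqrt m}$, and the path offers polynomially many tries. As in the Erdős–Rényi law [4], the balance is at $\sqrt m\asymp\log n$.

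We prove both sides of this transition for autoregressive data. Section 2 defines the estimators, Section 3 states and proves the results, and Section 4 evaluates the limits in examples.

## 2 Methods

### 2.1 Background: Lasso Penalized GC and QGC Networks

Let $x_1,\dots,x_{n+1}\in\mathbb R^p$ be the returns. Fix a firm $i$, and write $y_t=x_{i,t+1}$, $z_t=(1,x_t')'$ and $\theta=(\alpha,\beta')'$. The estimator is
$$
\hat\theta(\lambda)\in\arg\min_\theta\Big[\frac1n\sum_{t=1}^n\rho(y_t-z_t'\theta)+\lambda\|\beta\|_1\Big].\tag{1}
$$
QGC uses $\rho(r)=\rho_\tau(r)=r(\tau-1\{r<0\})$ with a fixed $\tau\in(0,1)$, and GC uses $\rho(r)=r^2/2$. There is an edge from $j$ to $i$ when $\hat\beta_j\ne0$. We have added an unpenalized intercept to the specification of [8], since a tail quantile of a centered return is generally not zero.

### 2.2 Tuning Parameter Selection

Let $n=Km$ with $K\ge2$. Split $\{1,\dots,n\}$ into folds $I_1,\dots,I_K$ of size $m$, in any way that does not depend on the data. Let $\hat\theta_k(\lambda)$ solve (1) with the average taken over $t\notin I_k$, and put
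$$
\mathrm{CV}(\lambda)=\sum_{k=1}^K\sum_{t\in I_k}\rho\big(y_t-z_t'\hat\theta_k(\lambda)\big).
$$
Ties among minimizers may be broken in any measurable way.

The candidate set $\Lambda_n\subset(0,\infty)$ is deterministic and has *resolution* $N=N_n$, where $N\to\infty$ and $N\le n^{1/8}$. This means that $\sqrt n\Lambda_n$ meets every closed interval of length $1/N$ in $(0,N]$. For the full search $\Lambda_n=(0,\infty)$ described in [8], we take $N=n^{1/8}$.

The selected $\hat\lambda\in\Lambda_n$ is any value with $\mathrm{CV}(\hat\lambda)\le\inf_{\Lambda_n}\mathrm{CV}+o_{\mathbb P}(1)$. We write $\hat\theta=\hat\theta(\hat\lambda)$ and $\hat S=\{j:\hat\beta_j\neq0\}$.

## 3 Asymptotic Analysis

As in [8], $p$ is fixed and $n\to\infty$. We use the convexity argument of [13] and the local Lasso limit of [9]. We also use the classical fact that a regression quantile is unchanged when responses move without changing the signs of the residuals [10].

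*Notations.* We write $[p]=\{1,\dots,p\}$, and "w.h.p." for "with probability tending to one". Positive constants $c,C,c_0,\dots$ depend only on the model and $\tau$, unless they carry a subscript $\delta$. The proofs use i.i.d. variables $U_t$, uniform on $[-1,1]$ and independent of the data. We set $\mathcal F_t=\sigma(\epsilon_s,U_s:s\le t)$, with $\epsilon_s$ as below.

We work under three assumptions.

- **(A1)** The process is the stationary solution of $x_{t+1}=Ax_t+\epsilon_{t+1}$, where $A$ has spectral radius below one and the $\epsilon_t$ are i.i.d. with mean zero.
- **(A2)** The vector $\epsilon_t$ has a continuous, strictly positive density $\varphi$, and its marginal densities are bounded and continuous.
- **(A3)** $\mathbb E e^{c|\epsilon_t|}<\infty$ for some $c>0$.

These cover every stable Gaussian VAR(1) with nonsingular innovations. They imply that $z_t$ is ergodic and has an exponential moment. They also imply that $\Omega=\mathbb Ez_tz_t'=\operatorname{diag}(1,\Omega_0)$ is invertible.

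Let $\beta^*$ be row $i$ of $A$, with support $S^*$. Let $q$ be the $\tau$-quantile of $\epsilon_{i,t}$ for QGC, and $q=0$ for GC. Put $\theta^*=(q,\beta^{*\prime})'$ and $\xi_t=\epsilon_{i,t+1}-q$, with distribution function $F$ and density $f$. Define
$$
(\psi(r),\kappa,\sigma^2)=\begin{cases}(\tau-1\{r<0\},\ f(0),\ \tau(1-\tau))&\text{for QGC},\\ (r,\ 1,\ \operatorname{Var}\xi_t)&\text{for GC}.\end{cases}
$$

Our main result says that small folds switch the penalty off.

**Theorem 1.** *Assume (A1)–(A3), and consider QGC with $m=o(\log^2N)$. For the full search this means $m=o(\log^2n)$. Then, whatever $\beta^*$ is,*
$$
\sqrt n\,\hat\lambda\xrightarrow{\mathbb P}0,\qquad \sqrt n f(0)\Omega_0^{1/2}(\hat\beta-\beta^*)\Rightarrow \mathcal N(0,\tau(1-\tau)I_p),\qquad \mathbb P(\hat S=[p])\to1.
$$
*Hence the estimated network is complete w.h.p. The same holds if the penalties selected for the $p$ firms are averaged, as suggested in [8].*

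To describe the other regime, let $Z\sim\mathcal N(0,\Omega)$ and define
$$
P(v)=\sum_{j\in S^*}\operatorname{sign}(\beta^*_j)v_j+\sum_{j\in[p]\setminus S^*}|v_j|,\qquad \Pi_\mu(b)=\arg\min_v\big[\tfrac12v'\Omega v-b'v+\mu P(v)\big].
$$
For $\mu\ge0$, put $v(\mu)=\Pi_\mu(Z)$ and $S(\mu)=S^*\cup\{j\in[p]:v_j(\mu)\ne0\}$. The SURE criterion of this Gaussian problem is, up to an affine change,
$$
\mathcal C(\mu)=Q(v(\mu))+|S(\mu)|,\qquad Q(v)=\tfrac12v'\Omega v-Z'v.
$$
By Lemma 4 below, all minimizers of $\mathcal C$ almost surely give the same pair $(v(\mu),S(\mu))$. Call it $(V_\infty,S_\infty)$.

**Theorem 2.** *Assume (A1)–(A3) and $K\to\infty$. Consider either GC with any $m\geq1$, or QGC with $m/\log^2n\to\infty$. Then*
$$
\Big(\frac\kappa\sigma\sqrt n(\hat\theta-\theta^*),\ \hat S\Big)\Rightarrow(V_\infty,S_\infty).
$$
*If $S^*\ne[p]$, then $\mathbb P(S_\infty=[p])<1$, and $\sqrt n\hat\lambda$ does not tend to zero in probability. If $\beta^*=0$, then $\mathbb P(S_\infty=[p])\le\mathbb P(\chi^2_p\ge2p)$.*

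The GC case is a time series counterpart of the smooth-loss results in [16, 1] and serves as the benchmark. The limit law of $\hat S$ depends neither on the loss nor on $\tau$.

### 3.1 Preliminary Lemmas

Write $u=\theta-\theta^*$ and $\pi(u)=\|\beta\|_1$, and define $\hat u(\lambda)$ and $\hat u_k(\lambda)$ accordingly. Put
$$
L_k(u)=\sum_{t\in I_k}\rho(\xi_t-z_t'u),\quad L=\sum_kL_k,\quad w_k=-\sum_{t\in I_k}z_t\psi(\xi_t),\quad Z_n=-\frac1{\sqrt n}\sum_kw_k,\quad H=\kappa\Omega.
$$
Let $E_k(r)=\sup\{|g-w_k|:g\in\partial L_k(u),\ |u|\le r\}$.

**Lemma 1.** *For either loss, $Z_n\Rightarrow\mathcal N(0,\sigma^2\Omega)$, and for $r\le1$,*
$$
\mathbb E|w_k|^4\le Cm^2,\qquad \mathbb EE_k(r)^2\le C(mr+m^2r^2),\qquad \mathbb EE_k(r)^4\le Cm^4r.
$$
*If $K\to\infty$, then $n^{-1}\sum_kw_kw_k'\xrightarrow{\mathbb P}\sigma^2\Omega$.*

**Proof.** The $\zeta_t=z_t\psi(\xi_t)$ are stationary ergodic martingale differences. The martingale central limit theorem and Burkholder's inequality give the first two claims.

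For GC, $E_k(r)\le r\sum_{I_k}|z_t|^2$. For QGC, $E_k(r)\le\sum_{I_k}|z_t|1\{|\xi_t|\le r|z_t|\}$. In both cases a summand has second and fourth moments at most $Cr$, and conditional mean at most $Cr|z_t|^2$ given $\mathcal F_t$. Centering at the conditional means gives the second moment bound, and Minkowski's inequality gives the fourth.

Finally, let $Y_t$ be the sum of the $\zeta_s$ over earlier $s$ in the fold of $t$. Then
$$
\sum_kw_kw_k'=\sum_t\zeta_t\zeta_t'+\sum_t(\zeta_tY_t'+Y_t\zeta_t').
$$
The last sum is a martingale with second moment at most $Cnm=o(n^2)$. ∎

**Lemma 2.** *Let $\tilde z_t$ be $\mathcal F_t$-measurable with first coordinate one, and let $|\tilde z_t-z_t|\le h_n$ for a deterministic $h_n\to0$. Fix $\delta>0$.*

*(i) Let $\omega_t\in[0,|\tilde z_t|]$ be $\mathcal F_t$-measurable and $\chi_t\in\{0,1\}$ be $\mathcal F_{t+1}$-measurable. Put $X_t(u)=\omega_t\chi_t1\{\xi_t<\tilde z_t'u\}$ and $W(u)=\sum_t(X_t(u)-\mathbb E[X_t(u)|\mathcal F_t])$. Then w.h.p., for all $|u_1|,|u_2|\le1$,*
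$$
|W(u_1)-W(u_2)|\le\delta n|u_1-u_2|+C_\delta\log n.
$$

*(ii) Let $\tilde L(u)=\sum_t\rho_\tau(\xi_t-\tilde z_t'u)$. There is $r_\delta>0$ such that w.h.p., for all $|u_1|,|u_2|<r_\delta$, $g_1\in\partial\tilde L(u_1)$ and $g_2\in\partial\tilde L(u_2)$,*
$$
|g_1-g_2-nH(u_1-u_2)|\le\delta n|u_1-u_2|+C_\delta\log n.\tag{2}
$$

**Proof.** (i) The difference $Y_t=X_t(u_1)-X_t(u_2)$ satisfies $|Y_t|\le|\tilde z_t|$ and $\mathbb P(Y_t\ne0|\mathcal F_t)\le C|\tilde z_t||u_1-u_2|$. So for $|s|\le s_0$,
$$
\log\mathbb E[e^{sY_t}|\mathcal F_t]\le s\mathbb E[Y_t|\mathcal F_t]+Cs^2|u_1-u_2||\tilde z_t|^3e^{s_0|\tilde z_t|}.
$$
For small $s_0$, the event $\{C\sum_t|\tilde z_t|^3e^{s_0|\tilde z_t|}\le C_0n\}$ holds w.h.p. Apply Markov's inequality to the exponential supermartingales for $\pm s$. On this event, except with probability $2n^{-b}$,
$$
|W(u_1)-W(u_2)|\le sC_0n|u_1-u_2|+(b/s)\log n.
$$
Take $s=\min(s_0,\delta/C_0)$. For large $b$, a union bound covers all pairs from a grid of mesh $n^{-3}$ in the ball of radius two.

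On the same event, $\max_t|\tilde z_t|\le C\log n$. By shifting the intercept, each $|u|\le1$ has grid points $u^\pm$ within $Cn^{-2}$ such that $\tilde z_t'u^-\le\tilde z_t'u\le\tilde z_t'u^+$ for all $t$. Monotonicity gives $W(u^-)-C/n\le W(u)\le W(u^+)+C/n$, which proves (i).

(ii) Where no residual vanishes, the gradient of $\tilde L$ is $\sum_t\tilde z_t(1\{\xi_t<\tilde z_t'u\}-\tau)$. Apply (i) to the positive and negative parts of each coordinate of $\tilde z_t$. The conditional means contribute $\sum_t\tilde z_t[F(\tilde z_t'u_1)-F(\tilde z_t'u_2)]$. This differs from $f(0)\sum_t\tilde z_t\tilde z_t'(u_1-u_2)$ by at most
$$
|u_1-u_2|\sum_t|\tilde z_t|^2\sup_{|y|\le r_\delta|\tilde z_t|}|f(y)-f(0)|.
$$
The ergodic theorem and dominated convergence give (2) for gradients, if $r_\delta$ is small. Every subgradient is a convex combination of limits of gradients. ∎

For GC, (2) holds for $L$ with $C_\delta=0$, by the ergodic theorem. Take $u_2=0$ in (2) and integrate. For either loss, uniformly over bounded $v$ and $g\in\partial L(v/\sqrt n)$,
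$$
\frac g{\sqrt n}=Hv-Z_n+o_{\mathbb P}(1),\qquad L(v/\sqrt n)-L(0)=\tfrac12v'Hv-Z_n'v+o_{\mathbb P}(1).\tag{3}
$$
The same holds for $\tilde L$, because $\sum_t(\tilde z_t-z_t)\psi(\xi_t)$ is a martingale of size $O_{\mathbb P}(h_n\sqrt n)$. By convexity, every minimizer $u$ of $L+n\lambda\pi$ or $\tilde L+n\lambda\pi$ satisfies
$$
\sqrt n\,u=H^{-1}Z_n+o_{\mathbb P}(1),\tag{4}
$$
uniformly over $\lambda$ below any given $o(n^{-1/2})$ sequence. The limit of $H^{-1}Z_n$ has a density. So (4) implies that w.h.p. all slopes of $\theta^*+u$ are nonzero, with the signs of $\theta^*+H^{-1}Z_n/\sqrt n$.

Next, put $\lambda^\circ=(1-1/K)\lambda$. Then $\hat u_k(\lambda)$ minimizes $L-L_k+n\lambda^\circ\pi$, and $\hat u(\lambda^\circ)$ minimizes $L+n\lambda^\circ\pi$. Adding the two optimality inequalities gives $L_k(\hat u_k(\lambda))\ge L_k(\hat u(\lambda^\circ))$. Hence
$$
\mathrm{CV}(\lambda)\ge L(\hat u(\lambda^\circ)).\tag{5}
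$$

The next lemma supplies independence along the Lasso path.

**Lemma 3.** *Let the $\xi_t$ be independent with densities, and let the $\tilde z_t$ be deterministic with first coordinate one. For $\lambda_1,\dots,\lambda_J>0$, let $\tilde u_j$ be the lexicographically smallest minimizer of $\tilde L+n\lambda_j\pi$. With $\operatorname{sign}0=0$, put*
$$
R_t=\{y:\operatorname{sign}(y-\tilde z_t'\tilde u_j)=\operatorname{sign}(\xi_t-\tilde z_t'\tilde u_j)\text{ for all }j\}.
$$
*Given all $\tilde u_j$ and $R_t$, the $\xi_t$ are independent. If $R_t$ is not a single point, $\xi_t$ has its original law conditioned on the open interval $R_t$.*

**Proof.** Moving $\xi$ within the box $\prod_tR_t$ changes the $j$th objective by a constant near $\tilde u_j$. For a convex function, being the lexicographically smallest minimizer is a local property. So all $\tilde u_j$ and $R_t$ are unchanged, and the boxes partition $\mathbb R^n$.

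Fix a set $T$ of indices and condition on $(\xi_t)_{t\in T}$. Consider the boxes whose single-point sides are exactly these values. In the remaining coordinates they are disjoint and open, so there are countably many. Conditioning independent variables on one such box gives the stated product law. ∎

### 3.2 Proof of Theorem 1

**Step 1: Reduction.** It suffices to show that
$$
\inf_{\Lambda_n}\mathrm{CV}\le\min L+o_{\mathbb P}(1).\tag{6}
$$
Indeed, by (5) and (6), $\hat u(\hat\lambda^\circ)$ minimizes $L$ up to $o_{\mathbb P}(1)$. By (3) and convexity it satisfies (4), so its slopes are nonzero w.h.p. Its optimality condition then equates $n\hat\lambda^\circ$ with the absolute value of a coordinate of a subgradient of $L$. By (3), this is $o_{\mathbb P}(\sqrt n)$. Thus $\sqrt n\hat\lambda\to0$ in probability, and (4) gives all the other assertions.

**Step 2: Auxiliary fits.** Each response is also a later regressor, so Lemma 3 does not apply directly. We separate these two roles by adding a little noise.

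Put $h=n^{-2/3}$. Obtain $\tilde\epsilon_t$ by adding $hU_t$ to coordinate $i$ of $\epsilon_t$. Set
$$
\tilde x_t=\sum_{s\ge0}A^s\tilde\epsilon_{t-s},\qquad \tilde z_t=(1,\tilde x_t')',\qquad\tilde\xi_t=\xi_t+hU_{t+1}.
$$
Then $|\tilde z_t-z_t|\le Ch$. Given $\mathcal G=\sigma(\tilde\epsilon_t:t\in\mathbb Z)$, the $\tilde z_t$ are fixed and the $\xi_t$ are independent. The conditional density of $\xi_t$ is supported on $[\tilde\xi_t-h,\tilde\xi_t+h]$ and is proportional to $\varphi$ along the corresponding segment.

Let $J=\lfloor\sqrt N\rfloor$. For $j\le J$, choose $\lambda_j\in\Lambda_n$ with $\sqrt n\lambda_j\in[2j/N,(2j+1)/N]$. Define $\tilde u_j$ and $R_t$ as in Lemma 3, and let $\mathcal H$ be generated by these and $\mathcal G$. Write $\tilde r_{tj}=\xi_t-\tilde z_t'\tilde u_j$.

The $\tilde u_j$ satisfy (4) uniformly. So w.h.p. the fits share one sign vector $s\in\{0\}\times\{\pm1\}^p$, and $-n\lambda_js\in\partial\tilde L(\tilde u_j)$. Since $|\lambda_j-\lambda_l|\ge n^{-5/8}$, (2) gives
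$$
\frac{\tilde u_j-\tilde u_l}{\lambda_j-\lambda_l}=-H^{-1}s+o_{\mathbb P}(1)\quad\text{uniformly in }j\ne l.
$$

Choose $p+1$ linearly independent points of $\{1\}\times\mathbb R^p$, none orthogonal to any of the $2^p$ possible vectors $H^{-1}s$. Surround them by small disjoint balls in $\{1\}\times\mathbb R^p$. Pairing each ball with each sign gives $2(p+1)$ pairs $(B_a,\eta_a)$, where $\eta_a=\pm1$. If the balls are small enough, there is $c_0>0$ such that
$$
\text{for every }\Delta\text{ there is an }a\text{ with }\eta_az'\Delta\ge3c_0|\Delta|\text{ for all }z\in B_a.\tag{7}
$$
Also, because $n^{-5/8}/h\to\infty$, w.h.p.
$$
|z'(\tilde u_j-\tilde u_l)|>h\quad\text{for all }j\ne l\text{ and }z\in\textstyle\bigcup_aB_a.\tag{8}
$$

Let $\epsilon^-_t$ be $\epsilon_t$ without coordinate $i$. Define the $\mathcal H$-measurable sets
$$
T_{ja}=\{t:\ \tilde z_t\in B_a,\ |\epsilon^-_{t+1}|\le1,\ |\tilde\xi_t-\tilde z_t'\tilde u_j|\le h/2,\ \eta_a\tilde r_{tj}>0\}.
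$$
Put $\omega_t=1\{\tilde z_t\in B_a\}$ and $\chi_t=1\{|\epsilon^-_{t+1}|\le1,|U_{t+1}|\le1/4\}$. Then $T_{ja}$ contains every $t$ with $\omega_t\chi_t=1$ and $\eta_a\tilde r_{tj}\in[h/8,h/4]$.

Apply Lemma 2(i) at the two points obtained by adding $\eta_ah/8$ and $\eta_ah/4$ to the intercept of $\tilde u_j$. Since $\varphi$ is bounded below on compact sets, the conditional means contribute at least $ch\sum_t\omega_t$. Moreover $\sum_t\omega_t\ge cn$ w.h.p., and $nh/\log n\to\infty$. Hence w.h.p.
$$
|T_{ja}|\ge c_1nh\quad\text{for all }j,a.\tag{9}
$$

**Step 3: Some auxiliary fit lies in a tight cluster.** Condition on $\mathcal H$. Work on the event where (8) and (9) hold and $\max_j|\tilde u_j|\le1$. By (8), the sets $T_{ja}$ are pairwise disjoint. By Lemma 3, applied given $\mathcal G$, the $\xi_t$ are independent.

For $t\in T_{ja}$, the conditional support of $\xi_t$ has length at most $2h$. By (8), it contains every $y$ with $0<\eta_a(y-\tilde z_t'\tilde u_j)<h/2$. For large $n$, the conditional density varies by a factor of at most two on its support. Therefore
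$$
\mathbb P\big(n|\tilde r_{tj}|\le\ell\mid\mathcal H\big)\ge\frac{\ell}{4nh},\qquad0\le\ell\le nh/2.
$$
Define $\nu_{ja}(\ell)=\#\{t\in T_{ja}:n|\tilde r_{tj}|\le\ell\}$. These processes are conditionally independent. On $[0,nh/2]$, each stochastically dominates the counting function $\nu$ of $n_0=\lceil c_1nh\rceil$ independent uniform points in $[0,4nh]$.

Fix a small $\delta\in(0,1)$ and put $M=\lceil\sqrt m/\delta\rceil$. For $p_0\le1/2$ and $M\le n_0$, we have $\mathbb P(\mathrm{Bin}(n_0,p_0)=M)\ge(n_0p_0/M)^Me^{-2n_0p_0}$. This gives
$$
\mathbb P\big(\nu(\delta\sqrt m)\ge M\big)\ge e^{-C_\delta\sqrt m}.
$$
Chernoff's bound gives $\mathbb P(\nu(\ell)<c_1\ell/8)\le e^{-c_1\ell/32}$. Since $M\ge1/\delta$ is large, with probability at least $1/2$ we have $\nu(\ell)\ge c_1\ell/8$ for all $\ell\in\{M,2M,4M,\dots\}$ up to $nh/2$.

Both events are decreasing in each uniform point. By Harris's inequality [5], decreasing events of independent variables are positively correlated. Put $c_2=\min(1,c_1/16)$, and call $j$ *good* if
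$$
\nu_{ja}(\ell)\ge c_2\max(M,\ell)\quad\text{for all }a\text{ and all }\ell\in[\delta\sqrt m,nh/2].\tag{10}
$$
The indices are good independently, each with probability at least $e^{-C_\delta\sqrt m}$ for a larger $C_\delta$. The probability that none is good is at most $\exp(-Je^{-C_\delta\sqrt m})$. This tends to zero because $\sqrt m=o(\log N)$.

**Step 4: The true objective is steep around a good fit.** Take a good $j$ and drop it from the notation $\tilde u_j,\tilde r_{tj}$. Put $r_t=\xi_t-z_t'\tilde u$ and $\Phi=L+n\lambda_j\pi$.

Optimality of $\tilde u$ gives numbers $\psi_t\in\partial\rho_\tau(\tilde r_t)$ with $\sum_t\psi_t\tilde z_t=n\lambda_js$. The functions $D_t(y)=\rho_\tau(y)-\psi_ty$ are nonnegative and 1-Lipschitz, and $D_t(\tilde r_t)=0$. Since $s\in\partial\pi(\tilde u)$,
$$
\Phi(\tilde u+\Delta)-\Phi(\tilde u)\ge\sum_tD_t(r_t-z_t'\Delta)-\sum_tD_t(r_t)-\Delta'\sum_t\psi_t(z_t-\tilde z_t).\tag{11}
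$$

We bound the last two sums uniformly in $j$. First, $|r_t-\tilde r_t|\le\gamma:=Ch\max_j|\tilde u_j|=O_{\mathbb P}(n^{-7/6})$. Thus $D_t(r_t)\le\gamma1\{|\tilde r_t|\le\gamma\}$. Applying (2) at the intercept shifts $\pm1/n$ of $\tilde u$ shows that only $O_{\mathbb P}(\log n)$ indices have $|\tilde r_t|<1/n$. Hence $\sum_tD_t(r_t)=o_{\mathbb P}(1/n)$.

Second, the martingale $\sum_t\psi(\xi_t)(z_t-\tilde z_t)$ is $O_{\mathbb P}(h\sqrt n)$. If $\psi_t\ne\psi(\xi_t)$, then $|\xi_t|\le|\tilde z_t|\max_j|\tilde u_j|$, and there are $O_{\mathbb P}(\sqrt n)$ such indices. Hence $\sum_t\psi_t(z_t-\tilde z_t)=O_{\mathbb P}(h\sqrt n)=o_{\mathbb P}(1)$.

Now suppose $\ell=c_0n|\Delta|\in[\delta\sqrt m,nh/2]$, and choose $a$ by (7). For each $t$ counted by $\nu_{ja}(\ell)$, we have $D_t(y)=(-\eta_ay)_+$ and $|\tilde r_t|\le c_0|\Delta|$. So w.h.p.
$$
D_t(r_t-z_t'\Delta)\ge3c_0|\Delta|-c_0|\Delta|-Ch|\Delta|-\gamma\ge c_0|\Delta|.
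$$
Put $c_3=c_0c_2/2$. By (10) and (11), w.h.p. for all such $\Delta$,
$$
\Phi(\tilde u+\Delta)-\Phi(\tilde u)\ge c_3|\Delta|\max(M,\ell).\tag{12}
$$

**Step 5: Deleting a fold hardly moves this fit.** Let $\Gamma_k=|w_k|+E_k(n^{-1/3})+1$. For large $n$, both $L_k$ and $L_k+m\lambda_j\pi$ are $\Gamma_k$-Lipschitz on $\{|u|\le n^{-1/3}\}$. Since $m=o(\log^2n)$, Lemma 1 gives $\mathbb E\Gamma_k^4\le Cm^2$. Also $\max_k\Gamma_k\le2m\max_t|z_t|+1=O_{\mathbb P}(\log^3n)$.

Set $\ell_k=\delta\sqrt m$ if $\Gamma_k<c_3M$, and $\ell_k=2\Gamma_k/c_3$ otherwise. W.h.p. every $\ell_k$ lies in the range of (12), and the ball of radius $\ell_k/(c_0n)$ around $\tilde u$ lies in $\{|u|\le n^{-1/3}\}$.

The training objective of fold $k$ at $\lambda_j$ is a positive multiple of $\Phi-(L_k+m\lambda_j\pi)$. By (12), it is strictly larger on the boundary of this ball than at the center. By convexity, all its minimizers lie inside. Therefore
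$$
\mathrm{CV}(\lambda_j)\le L(\tilde u_j)+\frac1{c_0n}\sum_k\Gamma_k\ell_k.
$$
By (3) and (4), $L(\tilde u_j)=\min L+o_{\mathbb P}(1)$ uniformly in $j$. The last term does not depend on $j$, and its expectation is at most
$$
\frac C n\sum_k\Big(\delta\sqrt m\,\mathbb E\Gamma_k+\frac{\mathbb E\Gamma_k^4}{M^2}\Big)\le C(\delta+\delta^2).
$$
Here $C$ does not depend on $\delta$. Markov's inequality and $\delta\downarrow0$ give (6). ∎

### 3.3 Proof of Theorem 2

For $S\subset[p]$, let $M_S$ be the inverse of the submatrix of $\Omega$ on the intercept and $S$, padded with zeros. We first record the shape of the Gaussian path; compare [19].

**Lemma 4.** *Almost surely, the following hold.*

*(i) For each $\mu_0\ge0$, with $S=S(\mu_0)$, there are vectors $s$ and $d$ such that, for $(\mu,b)$ near $(\mu_0,Z)$,*
$$
\Pi_\mu(b)=M_S(b-\mu s)+d\,[d'(b-\mu s)]_+.\tag{13}
$$
*Here $d=0$ except at finitely many points $\mu_0>0$, called knots. At a knot, $d$ lies in a fixed finite set $\mathcal D$ of nonzero vectors, and $d'(Z-\mu s)$ changes sign at $\mu_0$.*

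*(ii) $\mathcal C$ attains its minimum, and all minimizers give the same $v(\mu)$.*

**Proof.** (i) We have $v(\mu)=M_S(Z-\mu s)$, where $S=S(\mu)$ and $s$ records the active signs. Call $j\in[p]\setminus S$ critical if $|(Z-\Omega v(\mu))_j|=\mu$. This says that $(Z-\Omega M_SZ)_j$ equals $\mu$ times one of finitely many constants. For each $S$, these variables have a nondegenerate joint normal law. So only finitely many $\mu$ have a critical index. Each such $\mu$ is positive and has exactly one.

Without a critical index, continuity of $\Pi$ keeps the active set and signs locally fixed, which gives (13) with $d=0$.

Suppose $j$ is critical, with sign $s_j$. Nearby solutions minimize $\frac12v'\Omega v-(b-\mu s)'v$ over vectors with slopes supported in $S\cup\{j\}$ and $s_jv_j\ge0$. Block inversion gives $M_{S\cup\{j\}}=M_S+dd'$, with $d$ chosen so that $s_jd_j>0$. This yields (13). Criticality gives $d'(Z-\mu_0s)=0$, while $d'Z\ne0$ almost surely. So the sign changes at $\mu_0$.

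(ii) Comparing the optimality inequalities at $\mu_1<\mu_2$ shows that $Q(v(\mu_1))\le Q(v(\mu_2))$. By strict convexity, equality forces $v(\mu_1)=v(\mu_2)$. On each interval between knots, $S(\mu)$ is constant and contains its value at the left endpoint. So the minimum of $\mathcal C$ is attained at zero or at a knot, and every minimizer has the same $v(\mu)$ as one of this kind.

Two such points with equal $\mathcal C$ and equal $|S|$ have equal $Q$, hence equal $v$. If the sizes differ, a tie requires the values of $Q$ to differ by a nonzero integer in $[-p,p]$. Replacing $Z$ by $rZ$ with $r>0$ multiplies the knots by $r$ and these values by $r^2$. So each ray contains finitely many ties, and ties have probability zero. ∎

We now prove the theorem. Use the variables $v=(\kappa/\sigma)\sqrt nu$ and $\mu=\sqrt n\lambda/\sigma$, and multiply all losses by $\kappa/\sigma^2$. This reduces the notation to $\kappa=\sigma=1$. Write $\bar w_k=w_k/\sqrt n$.

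**Step 1: Expansion of the criterion.** Fix $R$. All statements in this step are uniform over $0<\mu\le R$ and over choices of minimizers. By Lemma 1, for each fixed $R_1$,
$$
\max_k|\bar w_k|=o_{\mathbb P}(1),\qquad\sum_k\bar w_k\bar w_k'\xrightarrow{\mathbb P}\Omega,\qquad\frac1n\sum_kE_k(R_1/\sqrt n)^2=o_{\mathbb P}(1).\tag{14}
$$
So deleting a fold changes the expansions (3) by $o_{\mathbb P}(1)$, uniformly in $k$. By convexity, the rescaled fits $\hat v$ and $\hat v_k$ are uniformly $O_{\mathbb P}(1)$. We may thus work on the event that all have norm at most $R_1$, and write $E_k=E_k(R_1/\sqrt n)$. For large $n$, the penalty on this ball is $\mu P(v)$ plus a constant.

The optimality conditions are
$$
g/\sqrt n+\mu s=0,\qquad g_k/\sqrt n+(1-1/K)\mu s_k=0,
$$
with $g\in\partial L(\hat u)$, $g_k\in\partial(L-L_k)(\hat u_k)$, $s\in\partial P(\hat v)$ and $s_k\in\partial P(\hat v_k)$. Put $b=\Omega\hat v+\mu s$, and define $e_k$ by $\Omega\hat v_k+\mu s_k=b+\bar w_k+e_k$. Then
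$$
\hat v=\Pi_\mu(b),\qquad\hat v_k=\Pi_\mu(b+\bar w_k+e_k),\qquad b=Z_n+o_{\mathbb P}(1).
$$
Adding to $g_k$ a subgradient of $L_k$, which is within $E_k$ of $w_k$, gives a subgradient of $L$ at $\hat u_k$. Hence (2) yields
$$
|e_k|\le\delta|\hat v_k-\hat v|+\frac{C_\delta\log n+E_k}{\sqrt n}+\frac{CR}K.
$$
The map $\Pi_\mu$ is $\|\Omega^{-1}\|$-Lipschitz, so $|\hat v_k-\hat v|\le C(|\bar w_k|+|e_k|)$. For small $\delta$ it follows that
$$
\sum_k|e_k|^2\le C\delta^2\sum_k|\bar w_k|^2+CC_\delta^2\,\frac{\log^2n}m+o_{\mathbb P}(1).
$$
The middle term is zero for GC. For QGC it tends to zero, and this is the only use of the fold size condition. Thus $\sum_k|e_k|^2=o_{\mathbb P}(1)$.

Finally, $L_k(\hat u_k)-L_k(\hat u)$ differs from $\bar w_k'(\hat v_k-\hat v)$ by at most $E_k|\hat v_k-\hat v|/\sqrt n$. By (3), (14) and the Cauchy–Schwarz inequality,
$$
\mathrm{CV}(\lambda)-L(0)=\tfrac12\hat v'\Omega\hat v-Z_n'\hat v+\sum_k\bar w_k'[\Pi_\mu(b+\bar w_k)-\Pi_\mu(b)]+o_{\mathbb P}(1).\tag{15}
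$$

**Step 2: Tightness.** Suppose $\beta^*\ne0$. By (15), $\mathrm{CV}(\hat\lambda)\le L(0)+O_{\mathbb P}(1)$. By (5), (3) and convexity, $\hat u(\hat\lambda^\circ)=O_{\mathbb P}(n^{-1/2})$. The optimality condition at an index of $S^*$, with (3), shows that $\bar\mu:=\sqrt n\hat\lambda$ is tight.

Suppose $\beta^*=0$. By Step 1, w.h.p. all fits at $\mu=|Z_n|+1$ have zero slopes. Every fit at a larger $\mu$ is then also a minimizer at this one. So w.h.p. the selected fits are valid fits at the tight value $\bar\mu:=\min(\sqrt n\hat\lambda,|Z_n|+1)$.

**Step 3: A lower bound at the knots.** For $d\in\mathcal D$, put $\alpha_k=d'\bar w_k$. Lemma 1 gives
$$
\sum_k\alpha_k^2\xrightarrow{\mathbb P} d'\Omega d>0,\qquad\sum_k\alpha_k^4=O_{\mathbb P}(1/K),\qquad\sum_k\alpha_k=O_{\mathbb P}(1).
$$
Hölder's inequality gives $\sum\alpha_k^2\le(\sum|\alpha_k|)^{2/3}(\sum\alpha_k^4)^{1/3}$. Hence $K^{-1/2}\sum|\alpha_k|$ is bounded away from zero in probability, and so is $K^{-1/2}\sum(\alpha_k)_+$. By the Cauchy–Schwarz inequality, so is $\sum_k(\alpha_k)_+^2$.

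**Step 4: Passage to the limit.** From any subsequence, extract a further one and use a Skorokhod representation. We may then assume that, almost surely:

- $Z_n\to Z$, and $\bar\mu$ converges;
- the $o_{\mathbb P}(1)$ terms above vanish for every integer $R$;
- the sums $\sum_k(d'\bar w_k)_+^2$, for $d\in\mathcal D$, have positive limits.

Along any sequence $\mu_n\to\mu_0$, (13), (14) and $\operatorname{tr}(M_S\Omega)=|S|+1$ turn (15) into
$$
\mathcal C(\mu_0)+1+G_n+o(1),\qquad G_n=\sum_k\alpha_k[(\zeta_n+\alpha_k)_+-(\zeta_n)_+],
$$
where $\zeta_n=d'(b-\mu_ns)$ and $\alpha_k=d'\bar w_k$. Every term of $G_n$ is nonnegative, and $G_n=0$ if $\mu_0$ is not a knot.

Each positive non-knot is a limit of candidates. The infimum of $\mathcal C$ over these points is $\min\mathcal C$, since by Lemma 4(i) the set $S(\mu_0)$ always persists on one side of $\mu_0$. Taking $\mu_n=\bar\mu$ therefore gives
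$$
\mathcal C(\mu_0)+\limsup G_n\le\min\mathcal C.
$$
So $\mu_0$ minimizes $\mathcal C$, $\hat v\to V_\infty$ and $G_n\to0$. If $\zeta_n>0$, then $G_n\ge\sum_k(\alpha_k)_+^2$. Hence $\zeta_n\le0$ eventually, and (13) gives $\hat S=S_\infty$ eventually. This proves the convergence.

**Step 5: The remaining assertions.** Let $j\notin S^*$. Choose $v$ whose only zero slope is $v_j$, and $s\in\partial P(v)$ with $s_j=0$. Take $\mu>0$ small. For $Z$ near $\Omega v+\mu s$, we have $v_j(\mu)=0$ and $Q(v(\mu))<\min Q+1$. Then $\mathcal C(\mu)<\min Q+p$, which rules out $S_\infty=[p]$. This event has positive probability. By (4), $\sqrt n\hat\lambda$ cannot tend to zero in probability.

If $\beta^*=0$, then $\mathcal C(\mu)=-Z_0^2/2$ for large $\mu$, where $Z_0$ is the intercept coordinate. So $S_\infty=[p]$ requires $\min Q+p\le-Z_0^2/2$. This says that the $\chi^2_p$ variable $Z'\Omega^{-1}Z-Z_0^2$ is at least $2p$. ∎

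**Remark (a fixed number of folds).** For fixed $K$, the standard expansion (3) applies to each fold separately; see [11] for related squared-loss limits. Let $Z^{(1)},\dots,Z^{(K)}$ be independent $\mathcal N(0,\Omega/K)$ vectors with sum $Z$. For both losses, the rescaled and centered criterion converges on compact sets to
$$
\sum_k\Big[\frac1{2K}v_k(\mu)'\Omega v_k(\mu)-Z^{(k)\prime}v_k(\mu)\Big],\qquad v_k(\mu)=\Pi_\mu\Big(\frac K{K-1}(Z-Z^{(k)})\Big).
$$
Let $\bar v$ be the average of the $v_k(0)$. The right derivative of this limit at zero is
$$
-\sum_{j\in[p]\setminus S^*}\sum_k(v_{kj}(0)-\bar v_j)\operatorname{sign}v_{kj}(0).
$$
It is negative whenever the folds disagree on one of these signs. So if $S^*\ne[p]$, again $\hat\lambda$ is not $o_{\mathbb P}(n^{-1/2})$.

## 4 Numerical Illustration

The values in this section are limits computed from the theorems, not simulations.

Consider two independent AR(1) firms with coefficient $0.4$ and equal innovation variances. This is the ordinary regime of the simulation model in [8]. Scale the returns so that $\Omega_0=I_2$, and take $i=1$. Then $\mathcal C-\min Q$ equals $2$ at $\mu=0$ and $Z_2^2+1$ at the only knot, $\mu=|Z_2|$. The false edge is selected exactly when $|Z_2|>1$.

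| Model | Event | QGC, $m=o(\log^2n)$ | GC, or QGC with $m/\log^2n\to\infty$ |
|---|---|---|---|
| Two independent AR(1) firms | false edge from 2 to 1 | 1 | 0.317 |
| $p=2$, $A=0$ | both coefficients of a firm are nonzero | 1 | at most 0.136 |
| $p=30$, $A=0$ | all 30 coefficients of a firm are nonzero | 1 | below 0.001 |

*Table 1. Limiting probabilities under the full search with $K\to\infty$. They hold for every $\tau$.*

## 5 Conclusion

With folds much smaller than $(\log n)^2$, cross-validation meets the penalty condition of [8] and the QGC estimator is asymptotically normal. The estimated network, however, is complete regardless of the true linkages. With much larger folds, the penalty condition fails for any firm that has a zero coefficient. If the number of folds also grows, as it does for $m\asymp\sqrt n$, QGC and GC have the same limiting rate of false directed edges.

The results concern fixed $p$ and a linear model with light tails. They do not cover the hub simulations or the 36-month windows of [8], where $p$ is comparable to $n$ or larger. We have also not determined the limit in the window $m\asymp(\log n)^2$. That window, and the effect of growing $p$ or heavy-tailed returns on the threshold, remain open.
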